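\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{Sharp Thresholds for the Number of Load Regimes\\
in a Mean-Field Two-Expert Softmax Router}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many stable load regimes the data can create in Kiselev's mean-field model of a two-expert softmax router with reinforcement $a$, forgetting $\gamma$, and temperature $T$. If tokens have a stationary distribution of expert preferences, some distribution produces $m+1$ stable equilibria if and only if $a>2\gamma T(1+\frac12+\dots+\frac1m)$. If the skew between the experts may vary in time, with no restriction on amplitude or period, all thresholds after the first merge at $a=3\gamma T$. For $a\le3\gamma T$, no periodic data produce more than two stable periodic regimes. For every fixed $a>3\gamma T$, a smooth periodic skew can produce arbitrarily many, even when all tokens are identical. In this range a single skew schedule can steer any finite ordered set of router states to any other of the same size whose diameter is less than the distance between the two collapsed states. The same thresholds hold for the random-field Curie--Weiss model and the driven mean-field kinetic Ising model, respectively.
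\end{abstract}

\noindent\textbf{Keywords:} Mixture-of-Experts, softmax routing, multistability, harmonic numbers, periodic solutions, ensemble controllability, load imbalance.

\section{Introduction}

A Mixture-of-Experts (MoE) router that reinforces its own choices can settle into different load patterns under the same data. Kiselev \cite{Kiselev2026} isolated this effect in the equation
\begin{equation}
    \dot y=a\tanh\frac{y}{2T}-\gamma y+h
    \label{eq:source}
\end{equation}
for the score difference $y$ of two experts. Here $a>0$ is the reinforcement strength, $\gamma>0$ the forgetting rate, $T>0$ the temperature, and $h$ a skew that represents asymmetry of the data. The equation has a cusp at $a=2\gamma T$, $h=0$, and never has more than two stable equilibria.

In this analysis the data are a single constant. The experiments in \cite{Kiselev2026} go beyond that assumption in two ways: the routing logits depend on the input, and the skew changes with time. That paper also stresses that its nonlinearity is the exact softmax, although for constant $h$ the qualitative picture is the same as for a cubic normal form. These observations suggest a question. Given $a$, $\gamma$, and $T$, how many stable load regimes can the data create?

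We answer it for the mean-field two-expert model. The answer depends on whether the data are stationary. For stationary data the maximum is the least $M$ such that $1+\frac12+\dots+\frac1M\ge a/(2\gamma T)$. For a periodic skew of unrestricted amplitude and period, the bound of two stable regimes survives exactly up to $a=3\gamma T$, and beyond that value there is no bound at all. The cubic normal form has no such transition.

\section{Related Work and Motivation}

Recent work on routing dynamics studies collapse and recovery under gradient flow \cite{Xu2026} and treats the expert biases of Loss-Free Balancing \cite{Wang2024} as control inputs \cite{Hou2026,Jin2026}. Our question is complementary. We count the regimes that a self-reinforcing router can sustain under one and the same input.

With stationary token preferences, the equilibrium equation is that of the random-field Curie--Weiss model at inverse temperature $K=a/(2\gamma T)$. The number of its metastable states is known to depend on the field distribution and the temperature \cite{Bovier2001}. Aharony \cite{Aharony1978} found the tricritical point of the symmetric two-valued field, which lies at $K=3/2$. Kaufman, Klunzinger, and Khurana \cite{Kaufman1986} found a critical point of higher order for a three-valued field. Ellis and Newman \cite{EllisNewman1978} used moment matching to build degenerate critical points for Curie--Weiss models with general spins, and our extremal distributions follow the same idea.

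With a time-dependent skew, \eqref{eq:source} is equivalent to the Suzuki--Kubo equation of the kinetic Ising model \cite{SuzukiKubo1968} and to a forced single-neuron equation. The forced cubic equation has at most three periodic solutions, while polynomial equations with general periodic coefficients can have arbitrarily many \cite{LinsNeto1980}. Malta, Saldanha, and Tomei \cite{Malta1997} obtained a global cusp for nonlinearities whose third derivative has a fixed sign, and related singularities of the periodic problem to those of an averaged problem. The third derivative of $\tanh$ changes sign. Accordingly, Berkolaiko and Grinfeld \cite{Berkolaiko2006} proved that the Suzuki--Kubo equation can have a different number of stable periodic solutions from the cubic one, and Decker and Noonburg \cite{Decker2012} constructed forced sigmoidal equations with additional attractors. These are the closest predecessors of our time-dependent results.

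Thus it is known that sufficiently strong feedback permits additional regimes. To our knowledge, three things are new here: the exact maximum over all stationary distributions, the exact range in which every periodic input gives at most three periodic solutions, and the absence of any bound at each fixed feedback strength outside that range.

Two methods are borrowed. Monotonicity of cross-ratios is a standard tool of one-dimensional dynamics \cite{deMelo1993}. Our argument on Taylor jets was suggested by Lawson's theory of subsemigroups of solvable Lie groups \cite{Lawson1987}, although we give a direct proof. Steering many states with one control is also studied for neural differential equations \cite{Agrachev2022,Li2023}. There the controls multiply the nonlinear vector fields. In our setting the nonlinearity is fixed and only an additive term is controlled.

\section{A Softmax Router Driven by Data}

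\subsection{Token Preferences and Variable Skew}

Suppose that each token adds its own offset $2Tz$ to the logit difference, and that $z$ has law $\nu_t$ at time $t$. The expected load difference is then
\[
    u=\int\tanh\Bigl(\frac{y}{2T}+z\Bigr)\,\nu_t(dz),
\]
and the mean drift of the reinforcement rule in \cite{Kiselev2026} is $au-\gamma y+h$. Measure time in units of $1/\gamma$ and put
\[
    q=\frac{y}{2T},\qquad K=\frac{a}{2\gamma T},\qquad f=\frac{h}{2\gamma T}.
\]
The model becomes
\begin{equation}
    \dot q=K\int\tanh(q+z)\,\nu_t(dz)-q+f(t).
    \label{eq:general}
\end{equation}
Throughout, $f$ is continuous and $\nu_t$ is a weakly continuous family of probability measures on $\R$. The right-hand side is globally Lipschitz in $q$, so solutions exist for all time and keep their order.

We call the data \emph{stationary} if $\nu_t$ and $f$ do not depend on $t$. The case $\nu_t=\delta_0$ of identical tokens is \eqref{eq:source} with a variable skew:
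\begin{equation}
    \dot q=K\tanh q-q+f(t).
    \label{eq:forced}
\end{equation}

\subsection{Distance between Trajectories}

Let $q_*$ be the largest root of $K\tanh q=q$. Then $q_*<K$, and $q_*=0$ for $K\le1$. For $K>1$, the points $\pm q_*$ are the two collapsed states of the unforced router.

For $g>0$ we have $0<\tanh(x+g)-\tanh x\le2\tanh(g/2)$. Hence the gap $g>0$ between two solutions of \eqref{eq:general} satisfies
\begin{equation}
    -g\le\dot g\le2K\tanh\frac g2-g.
    \label{eq:gap}
\end{equation}
By comparison,
\begin{equation}
    \limsup_{t\to\infty}g(t)\le2q_*,
    \label{eq:window}
\end{equation}
and a gap that is smaller than $2q_*$ remains smaller than $2q_*$. In particular, for $K\le1$ any two solutions approach each other, whatever the data.

\section{The Stationary Case}

Write $H_m=1+\frac12+\dots+\frac1m$ and $H_0=0$. Let $P_m$ be the Legendre polynomial with $P_m(1)=1$. The classical relations
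\[
    (1-x^2)P_m'=m(P_{m-1}-xP_m),\qquad
    (1-x^2)P_{m-1}'=m(xP_{m-1}-P_m)
\]
give $(1-x^2)(P_mP_{m-1})'=m(P_{m-1}^2-P_m^2)$. Dividing by $m(1-x^2)$, integrating, and summing over $m$ yields the known identity
\begin{equation}
    \frac12\int_{-1}^1\frac{1-P_m(x)^2}{1-x^2}\,dx=H_m.
    \label{eq:legendre}
\end{equation}

\begin{proposition}[Feedback Required for $2m$ Zeros]
\label{prop:zeros}
Let $\mu$ be a finite positive measure on $\R$, let $c\in\R$, and put
\[
    G(q)=\int\tanh(q+z)\,\mu(dz)-q+c.
\]
Suppose that $m\ge1$ and that $q_1,\dots,q_{2m}$ are real zeros of $G$, each repeated at most as often as its multiplicity. Then $\mu(\R)\ge H_m$. The inequality is strict unless all the $q_i$ coincide.
\end{proposition}

\begin{proof}
A translation of $q$ only translates $\mu$ and changes $c$, so we may assume that $\sum_iq_i=0$. Define
\[
    \psi(z)=P_m(\tanh z)^2\,\frac{\cosh^{2m}z}{\prod_{i=1}^{2m}\cosh(z+q_i)}.
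\]
Since $\log\cosh$ is strictly convex,
\begin{equation}
    0\le\psi(z)\le P_m(\tanh z)^2.
    \label{eq:jensen}
\end{equation}
Unless all the $q_i$ coincide, the second inequality is strict for all but finitely many $z$.

In the variable $w=e^{2z}$ we have
\[
    \psi=\frac{(w+1)^{2m}P_m\bigl(\frac{w-1}{w+1}\bigr)^2}{\prod_i(w+e^{-2q_i})},
    \qquad
    \tanh(q+z)=\frac{w-e^{-2q}}{w+e^{-2q}}.
\]
The numerator of $\psi$ is a polynomial, and $\psi=1$ at $w=0$ and at $w=\infty$. The function $\partial_q^k\tanh(q+z)$ is rational in $w$ and finite at infinity. Its only pole is at $-e^{-2q}$ and has order exactly $k+1$. Expansion in partial fractions therefore gives
\[
    1-\psi(z)=c_0+\Lambda[\tanh(\,\cdot+z)],
    \qquad
    \Lambda[g]=\sum_{p}\sum_{k=0}^{n_p-1}c_{p,k}\,g^{(k)}(p),
\]
where $p$ runs over the distinct $q_i$ and $n_p$ is the number of times $p$ is listed. Letting $z\to\pm\infty$ gives $c_0\pm\Lambda[1]=0$, so $c_0=\Lambda[1]=0$.

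By assumption $\Lambda[G]=0$, which now reads $\int(1-\psi)\,d\mu=\Lambda[q]$. On the other hand, applying $\Lambda$ to the identity
\[
    q=\frac12\int_{\R}\bigl(\tanh(q+z)-\tanh z\bigr)\,dz
\]
gives $\Lambda[q]=\frac12\int(1-\psi)\,dz$. Differentiation under both integrals is allowed because the derivatives of $\tanh$ are bounded and decay exponentially. By \eqref{eq:jensen},
\[
    \mu(\R)\ge\int(1-\psi)\,d\mu
    =\frac12\int_\R(1-\psi)\,dz
    \ge\frac12\int_\R\bigl(1-P_m(\tanh z)^2\bigr)\,dz .
\]
The last expression equals $H_m$ by \eqref{eq:legendre}. Strictness follows from strictness in \eqref{eq:jensen}.
\end{proof}

\begin{theorem}[Harmonic Thresholds]
\label{thm:stationary}
Let $m\ge0$ and $H_m<K\le H_{m+1}$. For system \eqref{eq:general} with stationary data the following hold.
\begin{enumerate}
    \item For every $\nu$ and $f$ there are at most $2m+1$ equilibria, and at most $m+1$ of them are stable.
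    \item There is a symmetric $\nu$ with $\max(m,1)$ atoms for which, with $f=0$, there are exactly $2m+1$ equilibria. All are hyperbolic, and $m+1$ are stable.
\end{enumerate}
\end{theorem}

\begin{proof}
If there were $2m+2$ distinct equilibria, Proposition \ref{prop:zeros} with $\mu=K\nu$ would give $K>H_{m+1}$. The vector field has constant sign between adjacent equilibria, so they cannot both be stable. This proves the first statement.

For the second, take $\nu=\delta_0$ if $m=0$. Now let $m\ge1$. For $d\ge0$ put
\[
    \theta_j=\tanh(jd)\quad(|j|\le m),
    \qquad
    \omega(x)=\prod_{j=1}^m(1-\theta_j^2x^2).
\]
Gaussian quadrature for the weight $1/\omega$ on $[-1,1]$ (see \cite{Szego1975}) provides distinct nodes $x_1,\dots,x_m\in(-1,1)$ and numbers $\lambda_k>0$ such that
\begin{equation}
    \sum_{k=1}^m\lambda_kR(x_k)=\int_{-1}^1R(x)\,dx
    \label{eq:quadrature}
\end{equation}
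whenever $\omega R$ is a polynomial of degree at most $2m-1$. The rule is symmetric because $\omega$ is even. It depends continuously on $d$ because the moments of $1/\omega$ do. Define the symmetric measure
\[
    \mu_d=\sum_{k=1}^m\frac{\lambda_k}{2(1-x_k^2)}\,\delta_{\artanh x_k}.
\]
For $x=\tanh z$, the addition formula gives
\[
    \tanh(jd+z)-\tanh z=\frac{\theta_j(1-x^2)}{1+\theta_jx}.
\]
Since $\int\tanh z\,d\mu_d=0$, formula \eqref{eq:quadrature} shows that for $|j|\le m$
\begin{equation}
    \int\tanh(jd+z)\,\mu_d(dz)
    =\frac12\sum_k\frac{\lambda_k\theta_j}{1+\theta_jx_k}
    =\frac12\int_{-1}^1\frac{\theta_j\,dx}{1+\theta_jx}
    =jd.
    \label{eq:interpolation}
\end{equation}

Taking $j=m$ gives $\mu_d(\R)\ge md$. At $d=0$ the nodes are the zeros of $P_m$, and \eqref{eq:quadrature} applied to $(1-P_m^2)/(1-x^2)$ gives $\mu_0(\R)=H_m$. Hence $\mu_d(\R)=K$ for some $d>0$. Take $\nu=\mu_d/K$. By \eqref{eq:interpolation}, the $2m+1$ points $jd$ are zeros of the vector field $G$.

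The derivative $G'$ is a nonzero rational function of $e^{2q}$ whose numerator has degree at most $2m$. By Rolle's theorem it has $2m$ zeros strictly between consecutive points $jd$, so it has no others. Thus all the equilibria are hyperbolic. Their stability alternates, and the outer two are stable because $G(q)\to\mp\infty$ as $q\to\pm\infty$.
\end{proof}

As $d\to0$, the $2m+1$ equilibria merge at $K=H_m$, and the values $\tanh z$ of the token types become the zeros of $P_m$. For $m=1$ this is the cusp of \cite{Kiselev2026}. For $m=2$ it is the tricritical point of \cite{Aharony1978}.

\section{Time-Dependent Data at Moderate Feedback}

For $K\le H_2=3/2$, the bound of three extends to all time-dependent data. The proof uses a trigonometric cross-ratio, which we need on intervals shorter than $\pi$. This suffices because \eqref{eq:window} eventually confines any finite set of solutions to a moving interval of length $3$.

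\begin{theorem}[Four Trajectories Cannot Stay Apart]
\label{thm:four}
Let $K\le3/2$. Any four solutions $q_1<q_2<q_3<q_4$ of \eqref{eq:general} satisfy
\[
    \min_{1\le i\le3}\bigl(q_{i+1}(t)-q_i(t)\bigr)\to0
    \qquad\text{as }t\to\infty.
\]
In particular, if the data are $\tau$-periodic, there are at most three $\tau$-periodic solutions, and at most two of them are asymptotically stable.
\end{theorem}

\begin{proof}
Since $2q_*<2K\le3$, by \eqref{eq:window} we may assume that $q_4-q_1\le3$ for all $t\ge0$. On such configurations define
\[
    \chi=\frac{\sin(q_3-q_2)\,\sin(q_4-q_1)}{\sin(q_2-q_1)\,\sin(q_4-q_3)}>0.
\]
For a smooth vector field $v$, let $\mathcal Dv=\sum_iv(q_i)\,\partial_{q_i}\log\chi$. This expression is linear in $v$ and vanishes for constant $v$.

To compute it at a given configuration, fix $c=(q_1+q_4)/2$ and use the coordinate $\xi=\tan(q-c)$. In this coordinate $v$ becomes $V(\xi)=(1+\xi^2)v(q)$, and
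\[
    \chi=\frac{(\xi_3-\xi_2)(\xi_4-\xi_1)}{(\xi_2-\xi_1)(\xi_4-\xi_3)}.
\]
With square brackets denoting divided differences,
\begin{align*}
    \mathcal Dv
    &=V[\xi_2,\xi_3]+V[\xi_1,\xi_4]-V[\xi_1,\xi_2]-V[\xi_3,\xi_4]\\
    &=-(\xi_3-\xi_1)(\xi_4-\xi_2)\,V[\xi_1,\xi_2,\xi_3,\xi_4].
\end{align*}
By the Hermite--Genocchi formula, the last divided difference is the average of $V'''/6$ against a probability density on $[\xi_1,\xi_4]$. Direct differentiation gives
\[
    V'''(\xi)=\cos^4(q-c)\,\bigl(v'''(q)+4v'(q)\bigr).
\]

Now take $v(q)=K\tanh(q+z)-q$ and put $s=\sech^2(q+z)$. Then $v'=Ks-1$ and $v'''=K(4s-6s^2)$, so
\begin{equation}
    v'''+4v'=-6K\Bigl(s-\frac23\Bigr)^2-\frac43(3-2K).
    \label{eq:square}
\end{equation}
This is nonpositive and vanishes for at most two values of $q$. Hence $\mathcal Dv>0$. The same holds for $z=\pm\infty$, where $s=0$.

A common translation of the $q_i$ has the same effect on $\mathcal Dv$ as a translation of $z$, so we may normalize $q_1=0$. Compactness, with $z\in[-\infty,\infty]$, then gives $\mathcal Dv\ge r(\delta)>0$ on all configurations whose three gaps are at least $\delta$. Integrating in $z$ against $\nu_t$, we conclude that $\log\chi$ increases along \eqref{eq:general}, at rate at least $r(\delta)$ while all gaps are at least $\delta$.

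Suppose that all gaps are at least $\delta>0$ at times $t_k\to\infty$. By \eqref{eq:gap} they are at least $\delta/e$ on $[t_k,t_k+1]$, so $\chi\to\infty$. But $\chi(t_k)$ is bounded, since the gaps at time $t_k$ lie in $[\delta,3]$. This contradiction proves the first statement.

Four distinct $\tau$-periodic solutions would have gaps bounded away from zero, so there are at most three. The period map is increasing, and adjacent fixed points of an increasing map cannot both be attracting.
\end{proof}

\section{Time-Dependent Skew at Strong Feedback}

In this section all tokens are identical and $K>3/2$. We show that \eqref{eq:forced} can rearrange the distances between any finite number of trajectories.

\subsection{Motion Relative to a Reference Trajectory}

Any smooth path $z(t)$ solves \eqref{eq:forced} for the skew
\begin{equation}
    f=\dot z+z-K\tanh z.
    \label{eq:skew}
\end{equation}
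For this skew, the displacement $x=q-z$ of any other solution obeys
\begin{equation}
    \dot x=v_{z(t)}(x),
    \qquad
    v_z(x)=K\bigl(\tanh(x+z)-\tanh z\bigr)-x.
    \label{eq:relative}
\end{equation}
We regard $z$ as the control. We first allow it to jump and remove the jumps at the end.

Let $\phi_z^t$ be the flow of $v_z$. A \emph{word} is a finite composition of maps $\phi_z^t$ with $t>0$. Every word is an increasing diffeomorphism of $\R$ that fixes $0$. Write $j^n$ for the Taylor polynomial of degree $n$ at $0$. The jets of words form a semigroup $\Sigma_n$ in the connected Lie group
\[
    \mathcal G_n=\{c_1x+\dots+c_nx^n:\ c_1>0\},
\]
whose operation is composition modulo $x^{n+1}$.

For fixed $z_1,\dots,z_r$, consider the smooth map
\begin{equation}
    \Psi(\mathbf t)=j^n\bigl(\phi_{z_r}^{t_r}\circ\dots\circ\phi_{z_1}^{t_1}\bigr),
    \qquad \mathbf t\in\R^r.
    \label{eq:Psi}
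\end{equation}
It satisfies $\Psi(0)=\id$ and $D\Psi(0)\mathbf t=\sum_kt_k\,j^nv_{z_k}$. For $k\ge1$, the derivative $v_z^{(k)}(0)$ is a polynomial in $\tanh z$ of degree exactly $k+1$. These functions of $z$ are linearly independent, so the jets $j^nv_z$ span $\R^n$. We can therefore choose $r=n$ and $z_1,\dots,z_n$ so that $D\Psi(0)$ is invertible. For this choice,
\begin{equation}
    \Psi\text{ is a local diffeomorphism at some }\mathbf t^0\in(0,\infty)^n.
    \label{eq:regular}
\end{equation}
In particular, $\Sigma_n$ has an interior point.

\begin{proposition}[Realization of All Jets]
\label{prop:jets}
If $K>3/2$, then $\Sigma_n=\mathcal G_n$ for every $n\ge1$.
\end{proposition}

\begin{proof}
We begin with $n=3$, which implies the cases $n=1,2$. Put $s=\sech^2z$. Then
\[
    \bigl(v_z'(0),v_z''(0),v_z'''(0)\bigr)
    =\bigl(Ks-1,\ -2Ks\tanh z,\ K(4s-6s^2)\bigr).
\]
Suppose that $\alpha_1v_z'(0)+\alpha_2v_z''(0)+\alpha_3v_z'''(0)\ge0$ for all $z$. Averaging over $\pm z$ gives
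\[
    \alpha_1(Ks-1)+\alpha_3K(4s-6s^2)\ge0,
    \qquad0<s\le1.
\]
The limit $s\to0$ gives $\alpha_1\le0$. The value $s=1/K$ gives $\alpha_3(4-6/K)\ge0$, so $\alpha_3\ge0$ because $K>3/2$. The value $s=1$ gives $\alpha_1(K-1)\ge2K\alpha_3$. Hence $\alpha_1=\alpha_3=0$, and then $\alpha_2=0$ as well.

Thus the convex cone generated by the jets $j^3v_z$ lies in no closed half-space, and so it is all of $\R^3$. Choose $z_1,\dots,z_r$ whose jets span $\R^3$ and satisfy $\sum_k\lambda_kj^3v_{z_k}=0$ with all $\lambda_k>0$. The corresponding map \eqref{eq:Psi} is a submersion near $0$, and its level set $\Psi^{-1}(\id)$ contains a curve $\mathbf t(\sigma)=\sigma\lambda+o(\sigma)$. For small $\sigma>0$ all entries of $\mathbf t(\sigma)$ are positive and $\Psi$ is open near this point. Therefore $\Sigma_3$ contains a symmetric neighborhood of the identity. Products of elements of such a neighborhood fill a connected group, so $\Sigma_3=\mathcal G_3$.

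Now let $n\ge4$ and assume that $\Sigma_{n-1}=\mathcal G_{n-1}$. The kernel of the projection $\mathcal G_n\to\mathcal G_{n-1}$ consists of the jets $\kappa(c)=x+cx^n$. They satisfy $\kappa(c)\kappa(c')=\kappa(c+c')$ and commute with every jet that has $c_1=1$. Since $\Sigma_n$ projects onto $\mathcal G_{n-1}$, it suffices to show that the additive semigroup
\[
    S=\{c\in\R:\ \kappa(c)\in\Sigma_n\}
\]
equals $\R$.

Let $g$ be an interior point of $\Sigma_n$, and choose $g'\in\Sigma_n$ with $g'\equiv g^{-1}$ modulo $x^n$. Then $g'g$ lies in the kernel and is an interior point of $\Sigma_n$. Hence $S$ contains an open interval $I$.

Next choose $A,B,A',B'\in\Sigma_n$ such that, modulo $x^n$,
\[
    A\equiv x+x^2,\qquad B\equiv x+x^{n-1},\qquad
    A'\equiv A^{-1},\qquad B'\equiv B^{-1}.
\]
Write $A'=A^{-1}\kappa(\alpha)$ and $B'=B^{-1}\kappa(\beta)$. The cross term in $B\circ A$ is $(n-1)x^n$, and the cross term in $A\circ B$ is $2x^n$. Therefore $BA=AB\,\kappa(n-3)$, and for every $k\ge1$
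\begin{align*}
    B^kA^k(B')^k(A')^k&=\kappa\bigl((n-3)k^2+(\alpha+\beta)k\bigr),\\
    A^kB^k(A')^k(B')^k&=\kappa\bigl(-(n-3)k^2+(\alpha+\beta)k\bigr).
\end{align*}
Since $n>3$, a large $k$ gives elements $c_+>0$ and $c_-<0$ of $S$. For a large integer $l$, the interval $lI\subset S$ is longer than both $c_+$ and $|c_-|$. Its translates by nonnegative integer multiples of $c_+$ and of $c_-$ cover $\R$. Thus $S=\R$.
\end{proof}

The factor $n-3$ explains why no further thresholds appear. From order four on, each new Taylor coefficient can be adjusted by changing the order in which already available inputs are applied.

\subsection{Steering Finite Sets of States}

\begin{theorem}[Simultaneous Steering]
\label{thm:steering}
Let $K>3/2$ and $n\ge1$. Let $q_0<\dots<q_n$ and $q_0'<\dots<q_n'$, with $q_n'-q_0'<2q_*$. Then there are $\tau>0$ and a smooth skew $f$, compactly supported in $(0,\tau)$, such that for each $i$ the solution of \eqref{eq:forced} with $q(0)=q_i$ satisfies $q(\tau)=q_i'$.
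\end{theorem}

\begin{proof}
Maps of the line act on vectors coordinatewise. We first steer
\[
    \mathbf x^{\rm in}=(q_i-q_0)_{i=1}^n
    \qquad\text{to}\qquad
    \mathbf x^{\rm out}=(q_i'-q_0')_{i=1}^n
\]
in \eqref{eq:relative} with a piecewise smooth path $z$. Then we smooth the path.

\emph{Small configurations.} Take $\Psi$ and $\mathbf t^0$ from \eqref{eq:regular}. By Proposition \ref{prop:jets} there is a word $W$ with $j^nW=\Psi(\mathbf t^0)^{-1}$. Put
\[
    W_{\mathbf t}=W\circ\phi_{z_n}^{t_n}\circ\dots\circ\phi_{z_1}^{t_1},
\]
and form the vector of divided differences
\[
    \Delta(\mathbf t,\mathbf x)
    =\bigl(W_{\mathbf t}[0,x_1],\ W_{\mathbf t}[0,x_1,x_2],\ \dots,\ W_{\mathbf t}[0,x_1,\dots,x_n]\bigr).
\]
This map is smooth, also where nodes coincide, and $\Delta(\mathbf t,0)$ is the coefficient vector of $j^nW_{\mathbf t}$. Thus $\Delta(\mathbf t^0,0)=\mathbf e=(1,0,\dots,0)$, and $\partial_{\mathbf t}\Delta(\mathbf t^0,0)$ is invertible.

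Apply the inverse function theorem to $(\mathbf t,\mathbf x)\mapsto(\Delta,\mathbf x)$. It gives $\varepsilon>0$ and a neighborhood $O$ of $\mathbf e$ with the following property. Whenever $\max_i|x_i|<\varepsilon$ and $\mathbf d\in O$, the equation $\Delta(\mathbf t,\mathbf x)=\mathbf d$ has a solution $\mathbf t\in(0,\infty)^n$ at which $\partial_{\mathbf t}\Delta$ is invertible.

Let $C=\{\mathbf x:\ 0<x_1<\dots<x_n<\varepsilon\}$. For $\mathbf x\in C$, let $L_{\mathbf x}\mathbf x'$ be the corresponding vector of divided differences of the data $0\mapsto0$, $x_i\mapsto x_i'$. The linear map $L_{\mathbf x}$ is invertible, depends continuously on $\mathbf x$, and satisfies
\[
    L_{\mathbf x}\mathbf x=\mathbf e,
    \qquad
    L_{\mathbf x}W_{\mathbf t}(\mathbf x)=\Delta(\mathbf t,\mathbf x).
\]
Each point of $C$ therefore has a neighborhood in which all pairs $\mathbf x,\mathbf x'$ satisfy $L_{\mathbf x}\mathbf x'\in O$. For such a pair there is $\mathbf t\in(0,\infty)^n$ with
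\begin{equation}
    W_{\mathbf t}(\mathbf x)=\mathbf x',
    \qquad
    \partial_{\mathbf t}W_{\mathbf t}(\mathbf x)\text{ invertible}.
    \label{eq:link}
\end{equation}
The set $C$ is convex. By subdividing a segment, we can steer any point of $C$ to any other through a finite nonempty chain of steps \eqref{eq:link}.

\emph{Contraction.} Choose $z>0$ with $K\sech^2z<1$. For $x\ge0$ we have $v_z(x)\le(K\sech^2z-1)x$. This constant control brings $\mathbf x^{\rm in}$ into $C$ in finite time.

\emph{Expansion.} Let $p(t)$ solve $\dot p=K\tanh p-p$ with $p(0)=x_n^{\rm out}/2\in(0,q_*)$. Then $p(t)\to0$ as $t\to-\infty$. For the control $z=-p$, the function $2p$ solves \eqref{eq:relative}. Hence the solutions that equal $x_i^{\rm out}$ at time $0$ lie in $(0,2p(t)]$, and at some negative time they form a point of $C$. This point can be steered to $\mathbf x^{\rm out}$.

\emph{Smoothing.} Concatenate the contraction, a chain in $C$, and the expansion. Treat the durations $\mathbf t$ in the last step \eqref{eq:link} as variables, and let $E(\mathbf t)$ be the final configuration. For some $\mathbf t^1\in(0,\infty)^n$ we have $E(\mathbf t^1)=\mathbf x^{\rm out}$, and $DE(\mathbf t^1)$ is invertible.

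Insert a segment of duration $\delta$ at each of the finitely many junctions of $z$. On it, interpolate between the smooth continuations of the two adjacent pieces with a cutoff function. Add similar segments at the two ends, so that $z$ begins as the unforced solution starting at $q_0$ and finishes as the unforced solution ending at $q_0'$. The inserted segments are bounded uniformly in $\delta$. They do not depend on $\mathbf t$, because the pieces of variable duration are constant.

As $\delta\to0$, the flow maps of \eqref{eq:relative} over the inserted segments tend to the identity in $C^1$ on bounded sets. The new endpoint map $E_\delta$ therefore tends to $E$ in $C^1$ near $\mathbf t^1$. For small $\delta$, the equation $E_\delta(\mathbf t)=\mathbf x^{\rm out}$ has a solution near $\mathbf t^1$. The resulting path $z$ is smooth and runs from $q_0$ to $q_0'$. The skew \eqref{eq:skew} vanishes near both ends and has the required property.
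\end{proof}

Both hypotheses are sharp. For $1<K\le3/2$, four points cannot even be steered to themselves, since repeating the skew would contradict Theorem \ref{thm:four}. By \eqref{eq:gap}, a set of diameter less than $2q_*$ can never be steered to a set of diameter $2q_*$ or more.

\section{Periodic Regimes and Interpretation for Expert Load}

Let $\mathcal N(K,\tau)$ be the supremum, over continuous $\tau$-periodic skews $f$, of the number of $\tau$-periodic solutions of \eqref{eq:forced}. Both kinds of threshold appear in this one quantity.

\begin{theorem}[Number of Periodic Regimes]
\label{thm:periodic}
For system \eqref{eq:forced} the following hold.
\begin{enumerate}
    \item For every $\tau$, we have $\mathcal N(K,\tau)=1$ if $K\le1$ and $\mathcal N(K,\tau)=3$ if $1<K\le3/2$.
    \item If $K>3/2$, then for every $M$ some smooth periodic skew produces at least $M$ asymptotically stable periodic solutions. Moreover, $\mathcal N(K,\tau)\to\infty$ as $\tau\to\infty$.
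    \item If $H_m<K<H_{m+1}$, then $\mathcal N(K,\tau)=2m+1$ for all sufficiently small $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first statement, the upper bounds follow from \eqref{eq:window} and Theorem \ref{thm:four}. They are attained at $f=0$.

For the second, choose disjoint compact intervals $I_1,\dots,I_M\subset(-q_*,q_*)$ of positive length. By Theorem \ref{thm:steering}, a single skew on some interval $[0,\tau_0]$ sends both endpoints of each $I_j$ into the interior of $I_j$. Extend it periodically. The period map $\Pi$ is increasing and real analytic, and $\Pi-\id$ is positive at the left endpoint of $I_j$ and negative at the right one. Hence $\Pi-\id$ has finitely many zeros in $I_j$ and changes sign from positive to negative at one of them. That fixed point is asymptotically stable.

The inequalities at the endpoints persist for the $\tau'$-periodic skew $f(\tau_0t/\tau')$ when $\tau'$ is close to $\tau_0$. Every sufficiently large $\tau$ is an integer multiple of such a $\tau'$. Thus $\mathcal N(K,\tau)\ge M$ for all large $\tau$.

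For the third, let $\zeta$ be the $\tau$-periodic solution of $\dot\zeta=-\zeta+f$. The substitution $x=q-\zeta$ gives
\begin{equation}
    \dot x=K\tanh\bigl(x+\zeta(t)\bigr)-x.
    \label{eq:kubo}
\end{equation}
All periodic solutions of \eqref{eq:kubo} lie in $[-K,K]$. Let $\Pi$ now denote its period map, and let $\nu$ be the law of $\zeta(t)$ for $t$ uniform on a period. The $x$-derivatives of the right-hand side are bounded independently of $\zeta$. For $0\le t\le\tau\le1$, the flow therefore differs from the identity by $O(\tau)$ in $C^k[-K,K]$, for each fixed $k$. Integrating the equation over a period gives
\begin{equation}
    \frac{\Pi(x)-x}{\tau}=K\int\tanh(x+z)\,\nu(dz)-x+O(\tau)
    \label{eq:average}
\end{equation}
in $C^k[-K,K]$, uniformly in $\zeta$.

Suppose that there are $2m+2$ fixed points along a sequence of skews with $\tau\to0$. Pass to a subsequence along which the fixed points converge and the laws converge weakly on $[-\infty,\infty]$. The derivatives of $\tanh(x+z)$ are jointly continuous on $[-K,K]\times[-\infty,\infty]$, so \eqref{eq:average} converges in every $C^k[-K,K]$. The limit is a function $G$ as in Proposition \ref{prop:zeros} with $\mu(\R)\le K$, since any mass at $\pm\infty$ contributes only to the constant $c$. By Rolle's theorem, $G$ has at least $2m+2$ zeros counted with multiplicity. Hence $K\ge H_{m+1}$, a contradiction.

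Conversely, the measure in Theorem \ref{thm:stationary} gives a vector field with $2m+1$ sign changes in $(-K,K)$. Choose a smooth $1$-periodic function $\zeta_1$ whose law is close enough to this measure to keep these sign changes. Put $\zeta(t)=\zeta_1(t/\tau)$ and $f=\dot\zeta+\zeta$. By \eqref{eq:average}, there are at least $2m+1$ fixed points for small $\tau$.
\end{proof}

Different regimes have different observable loads. Averaging \eqref{eq:general} over a period gives the mean load difference $\bar u=(\bar q-\bar f)/K$. Distinct periodic solutions are strictly ordered, so their values of $\bar u$ are distinct. The same formula applies to equilibria.

Theorems \ref{thm:stationary}, \ref{thm:four}, and \ref{thm:periodic} give the following suprema for the number of stable regimes.
\begin{center}
\begin{tabular}{l|cccccc}
    $a/(\gamma T)$ & $2$ & $3$ & $4$ & $6$ & $8$ & $10$\\
    \hline
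    identical tokens, constant skew \cite{Kiselev2026} & $1$ & $2$ & $2$ & $2$ & $2$ & $2$\\
    arbitrary stationary data & $1$ & $2$ & $4$ & $11$ & $31$ & $83$\\
    identical tokens, periodic skew & $1$ & $2$ & $\infty$ & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
The middle row is asymptotic to $e^{K-\gamma_{\rm E}}$, where $\gamma_{\rm E}$ is Euler's constant. The hysteresis experiment of \cite{Kiselev2026} uses $a=4$ and $\gamma=T=1$, which is already in the unbounded range.

\begin{remark}
The negative load feedback of strength $\rho<a$ in \cite{Kiselev2026} replaces $a$ by $a-\rho$. It makes the router forget its initial state for all data if and only if $\rho\ge a-2\gamma T$. It keeps the number of stable regimes bounded over all periodic data if and only if $\rho\ge a-3\gamma T$.
\end{remark}

\begin{remark}
In the variable $x/K$, equation \eqref{eq:kubo} is the Suzuki--Kubo equation, and $K$ is the ratio of the critical temperature to the temperature. A mean-field Ising magnet in a smooth periodic field therefore has at most two stable periodic states at or above two thirds of its critical temperature. At any lower positive temperature, suitable waveforms produce arbitrarily many.
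\end{remark}

\section{Limitations}

The results concern the deterministic mean-field equation for two experts, and they describe the extremes over all data. In particular:
\begin{itemize}
    \item the extremal distributions and schedules are specially constructed, and we make no claim that typical training data resemble them;
    \item we do not estimate the amplitude or duration of the schedules in Theorem \ref{thm:steering};
    \item we give no lower bounds on attraction rates, so the noise of a finite batch may blur nearby regimes;
    \item the exact short-period count is not determined at the isolated values $K=H_m$, $m\ge3$;
    \item top-$k$ selection, trainable experts, and layers with more than two experts are not treated.
\end{itemize}

\section{Conclusion}

For the mean-field two-expert router, stationary data can create $m+1$ stable load regimes exactly when
\[
    a>2\gamma T\Bigl(1+\frac12+\dots+\frac1m\Bigr).
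\]
The cusp at $a=2\gamma T$ is the first of these thresholds. The second, $a=3\gamma T$, governs time-dependent data. Up to this value no input can keep four trajectories uniformly apart. Above it, an unrestricted periodic skew alone can create arbitrarily many stable regimes with distinct mean loads.

\begin{thebibliography}{99}

\bibitem{Kiselev2026}
O.~M. Kiselev. A minimal bifurcation model of load imbalance in a softmax Mixture-of-Experts router. arXiv:2605.29121, 2026.

\bibitem{Xu2026}
S.~Xu, M.~Deng, and T.~Zeng. Softmax routing dynamics in Mixture-of-Experts models: Collapse and recovery. arXiv:2610.39442, 2026.

\bibitem{Wang2024}
L.~Wang, H.~Gao, C.~Zhao, X.~Sun, and D.~Dai. Auxiliary-loss-free load balancing strategy for Mixture-of-Experts. arXiv:2408.15664, 2024.

\bibitem{Hou2026}
Y.~Hou and A.~Yurtsever. Rethinking MoE load balancing as feedback control. arXiv:2611.09252, 2026.

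\bibitem{Jin2026}
P.~Jin et al. ID Balancing: Stable training of extremely sparse MoE via PID-based load control. arXiv:2609.39137, 2026.

\bibitem{Bovier2001}
A.~Bovier, M.~Eckhoff, V.~Gayrard, and M.~Klein. Metastability in stochastic dynamics of disordered mean-field models. \emph{Probability Theory and Related Fields}, 119, 2001. arXiv:cond-mat/9811331.

\bibitem{Aharony1978}
A.~Aharony. Tricritical points in systems with random fields. \emph{Physical Review B}, 18, 1978.

\bibitem{Kaufman1986}
M.~Kaufman, P.~E. Klunzinger, and A.~Khurana. Multicritical points in an Ising random-field model. \emph{Physical Review B}, 34, 1986.

\bibitem{EllisNewman1978}
R.~S. Ellis and C.~M. Newman. Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. \emph{Transactions of the American Mathematical Society}, 237, 1978.

\bibitem{SuzukiKubo1968}
M.~Suzuki and R.~Kubo. Dynamics of the Ising model near the critical point. I. \emph{Journal of the Physical Society of Japan}, 24, 1968.

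\bibitem{LinsNeto1980}
A.~Lins Neto. On the number of solutions of the equation $dx/dt=\sum_{j=0}^na_j(t)x^j$, $0\le t\le1$, for which $x(0)=x(1)$. \emph{Inventiones Mathematicae}, 59, 1980.

\bibitem{Malta1997}
I.~Malta, N.~C. Saldanha, and C.~Tomei. Morin singularities and global geometry in a class of ordinary differential operators. \emph{Topological Methods in Nonlinear Analysis}, 10, 1997. arXiv:0710.1774.

\bibitem{Berkolaiko2006}
G.~Berkolaiko and M.~Grinfeld. Multiplicity of periodic solutions in bistable equations. \emph{Proceedings of the Royal Society A}, 462, 2006.

\bibitem{Decker2012}
R.~Decker and V.~W. Noonburg. A periodically forced Wilson--Cowan system with multiple attractors. \emph{SIAM Journal on Mathematical Analysis}, 44, 2012.

\bibitem{deMelo1993}
W.~de Melo and S.~van Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.

\bibitem{Lawson1987}
J.~D. Lawson. Maximal subsemigroups of Lie groups that are total. \emph{Proceedings of the Edinburgh Mathematical Society}, 30, 1987.

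\bibitem{Agrachev2022}
A.~Agrachev and A.~Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{Journal of Dynamical and Control Systems}, 28, 2022.

\bibitem{Li2023}
Q.~Li, T.~Lin, and Z.~Shen. Deep learning via dynamical systems: An approximation perspective. \emph{Journal of the European Mathematical Society}, 25, 2023.

\bibitem{Szego1975}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. 4th edition, American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
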